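# Connected Superlevel Sets in Every MDP Force a Policy Class to Be Almost a Product

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which policy classes give the reinforcement learning objective connected superlevel sets in every Markov decision process on $N$ states. We show that such a class can barely couple its decisions across states. Measure distance by total variation summed over states. Once the diameter of the class exceeds $3\ln\lceil\log_2N\rceil+18$, its convex hull is within distance $1$ of the product of its state-wise projections. The largest possible distance to this product is $\Theta(N/\log N)$ in general, and $\Theta(1/\log D)$ for classes of large diameter $D\le N/4$.

We also characterize exactly the classes that are equiconnected in every MDP, and show that they are the ones satisfying the reward-robust minimax equality. As an application, over-parameterization cannot be removed from the known connectedness and minimax theorems for neural network policies.

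## 1 Introduction

The policy optimization objective in reinforcement learning (RL) is non-concave, but its landscape can be well behaved. Zeng et al. [2023] prove that its superlevel sets are connected for tabular policies, and for a family of networks whose first layer has at least twice as many neurons as there are states. One path works for all rewards. They call this property equiconnectedness and derive from it a minimax theorem for robust RL.

In those results the policy class is fixed first, and the conclusion then holds for every ergodic transition kernel and every reward. This is a natural guarantee to seek, since the class is chosen before the environment is known. However, both classes can act independently at each state, whereas the purpose of function approximation is to tie states together. We therefore ask the converse question: *how much can a policy class tie states together and still have connected superlevel sets in every Markov decision process (MDP)?*

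### 1.1 Main Contribution

Our first result is that any such class is nearly a product over states (Theorem 1). We assume nothing about its convexity, smoothness or parameterization, and the bounds do not depend on the number of actions. The same conclusion holds for classes that never have a sub-optimal local maximum.

Second, we give a criterion, free of kernels and rewards, for a class to be equiconnected in every MDP (Theorem 2). We construct such classes that are not products, and they attain both rates of Theorem 1 up to constant factors (Theorem 3).

Third, for softmax networks the conclusion is exact (Theorem 4). Connectedness in every MDP requires the network to approximate all deterministic policies. The minimax equality requires it to approximate all policies.

### 1.2 Related Works

**Connected Level Sets.** Besides Zeng et al. [2023], Müller and Montúfar [2022] prove connectedness for tabular policies. Nguyen [2019, 2021] gives width conditions in supervised learning, including a lower bound for two-layer networks. Thoma et al. [2026] derive connectedness from the absence of sub-optimal stationary points under a growth condition. These are sufficient conditions or statements about one architecture, while we obtain necessary conditions for arbitrary classes. For a single kernel, connectedness under all rewards is the two-piece property [Banchoff, 1971] of the set of stationary distributions.

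**Closure Under Policy Improvement.** Scherrer and Geist [2014] and Bhandari and Russo [2024] control stationary points when the class is nearly closed under greedy improvement. Sherman et al. [2025] work with gradient domination directly, which in a given MDP can hold without closure. We show that a form of approximate closure becomes necessary when the guarantee must hold in every MDP, and that exact closure does not. We know of no earlier converse of this kind.

**Rectangularity.** Grand-Clément et al. [2024] prove that product structure of a transition uncertainty set is necessary for dynamic programming. Our result is in the same spirit, but it concerns policy sets, and its hypothesis is purely topological.

**Techniques.** Our doubling arguments are inspired by dyadic martingale arguments in uniformly convex spaces [Pisier, 1975]. The exponent $1+1/\ln N$ is borrowed from mirror descent [Nemirovski and Yudin, 1983]. The interval condition in Theorem 2 is analogous to irreducibility in martingale transport [Beiglböck and Juillet, 2016].

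### 1.3 Connection between Convexity and Connected Superlevel Sets

Two examples show that convexity of the class is neither sufficient nor necessary.

The first is a variant of Example 1 of Bhandari and Russo [2024]. Let the states and the actions be $\{1,2\}$. Action $a$ leads to state $a$ with probability $3/4$, and the reward is $1$ if $a=s$ and $0$ otherwise. The policies that play action $1$ with the same probability $x$ in both states form a convex class. Their average reward is $\frac12+(x-\frac12)^2$, which has disconnected superlevel sets.

The second is the union of the edges of the policy polytope. Under an ergodic kernel, the homeomorphism from policies to state-action stationary distributions preserves zero patterns. It therefore carries this class onto the edge graph of a polytope. By the simplex method, a linear function has connected superlevel sets on that graph. This example is the reason convex hulls appear in Theorem 1.

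**Outline of the paper.** Section 2 treats connectedness, Section 3 treats equiconnectedness, and Section 4 applies both to neural networks. Section 5 lists open problems. Proofs are in the appendix.

## 2 Universally Connected Policy Classes

Fix finite state and action spaces with $N=|\mathcal S|\ge3$ and $|\mathcal A|\ge2$. An MDP is a kernel $\mathcal P:\mathcal S\times\mathcal A\to\Delta_{\mathcal S}$ together with a reward $r\in\mathbb R^{\mathcal S\times\mathcal A}$. As in Zeng et al. [2023], we only consider kernels with the following property.

**Assumption 1.** The state chain is irreducible and aperiodic under every policy $\pi\in\Delta_{\mathcal A}^{\mathcal S}$.

Write $\pi_s=\pi(\cdot\mid s)$. Let $\mu_\pi$ be the stationary distribution and set $\widehat\mu_\pi(s,a)=\mu_\pi(s)\pi(a\mid s)$. The average reward is $J_r(\pi)=\langle r,\widehat\mu_\pi\rangle$.

A *policy class* is a nonempty compact set $\Pi\subseteq\Delta_{\mathcal A}^{\mathcal S}$. The class *generated* by a continuous parameterization $\theta\mapsto\pi_\theta$ is the closure of its image.

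**Definition 1.** $\Pi$ is *universally connected* if $\{\pi\in\Pi:J_r(\pi)\ge\lambda\}$ is connected for every MDP and every $\lambda\in\mathbb R$.

We use topological connectedness, which is weaker than path connectedness. The definition covers two common landscape guarantees.

**Proposition 1.** *$\Pi$ is universally connected if either of the following holds in every MDP.*

*(a) $\Pi$ is generated by a parameterization whose sets $\{\theta:J_r(\pi_\theta)\ge\lambda\}$ are all connected.*

*(b) Every local maximizer of $J_r$ on $\Pi$ is a global maximizer on $\Pi$.*

For $B\subseteq\mathcal S$ let $d_B(\pi,\pi')=\frac12\sum_{s\in B}\|\pi_s-\pi'_s\|_1$, and let $d=d_{\mathcal S}$. For deterministic policies, $d$ counts the states at which they differ. We define the *coupling gap*

$$\Gamma(\Pi)=\max_{u\in[0,1]^{\mathcal S\times\mathcal A}}\Big[\sum_s\max_{\pi\in\Pi}\langle u_s,\pi_s\rangle-\max_{\pi\in\Pi}\sum_s\langle u_s,\pi_s\rangle\Big].$$

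If $u$ is an action-value function, the bracket is the loss from making a greedy improvement with one member of $\Pi$, rather than with a different member at each state. Since $d(\pi,\pi')=\max_u\langle u,\pi-\pi'\rangle$, the minimax theorem shows that $\Gamma(\Pi)$ is also the Hausdorff distance between $\operatorname{conv}\Pi$ and the product of its state-wise projections. For general classes it can be of order $N$.

**Theorem 1.** *Let $\Pi$ be universally connected, with diameter $D$ in the metric $d$. Put $m=\lceil\log_2N\rceil$ and $M=D/\ln m$. Then*

*(a) $\Gamma(\Pi)\le(1+o(1))\,N/\log_2N$ as $N\to\infty$;*

*(b) $\Gamma(\Pi)<1$ whenever $D\ge3\ln m+18$;*

*(c) $\Gamma(\Pi)\le(1+o(1))/\log_2M$ as $M\to\infty$.*

*The $o(1)$ terms depend only on $N$ and on $M$, respectively.*

Part (b) is a dichotomy. Suppose there are at most $10^{100}$ states. Then either any two policies in the class are within distance $36$, or the loss in greedy improvement, summed over all states, is less than $1$. A single policy is itself a product, so $\operatorname{conv}\Pi$ is always within $O(\log\log N)$ of some product class.

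The proof places the states on birth-death chains, whose stationary flows are products of per-state odds. Connectedness then lets us splice two policies on disjoint sets of states, at a bounded loss in log-odds. A set of states on which the class varies widely acts as a switch that makes this loss exponentially small. We repeat the splicing on sets of doubling size.

## 3 Universally Equiconnected Policy Classes

**Definition 2.** $\Pi$ is *universally equiconnected* if, for every kernel, any $\pi,\pi'\in\Pi$ are joined by a path in $\Pi$ along which $J_r\ge\min\{J_r(\pi),J_r(\pi')\}$ for all $r$ simultaneously.

Given policies $\pi,\pi'$ and weights $w\in(0,\infty)^{\mathcal S}$, define the state-wise mixture

$$\pi^w_s=\frac{\pi_s+w_s\pi_s'}{1+w_s}.$$

Let $\rho_s(a)=\pi'(a\mid s)/\pi(a\mid s)\in[0,\infty]$, ignoring actions that neither policy uses. We call $w$ *admissible* if the union of the intervals

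$$I_s=(0,\infty)\cap\big[w_s\min_a\rho_s(a),\ w_s\max_a\rho_s(a)\big],\qquad s\in\mathcal S,$$

is an interval.

**Theorem 2.** *For a policy class $\Pi$, the following are equivalent.*

*(a) $\Pi$ is universally equiconnected.*

*(b) For every kernel and every nonempty compact convex set $\mathcal C$ of rewards,*
$$\max_{\pi\in\Pi}\min_{r\in\mathcal C}J_r(\pi)=\min_{r\in\mathcal C}\max_{\pi\in\Pi}J_r(\pi).$$

*(c) For every kernel, $\{\widehat\mu_\pi:\pi\in\Pi\}$ is convex.*

*(d) $\pi^w\in\Pi$ for all $\pi,\pi'\in\Pi$ and all admissible $w$.*

Constant weights are admissible, so these classes are convex. By (c), they have no sub-optimal local maxima in any MDP. Closure under *all* weights would force a product. For nearby policies, however, admissible weights are nearly constant, and this leaves room for sufficiently curved classes.

**Theorem 3.** *There are universally equiconnected classes with*

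*(a) $\Gamma\ge(1-o(1))\,N/(4e\ln N)$ as $N\to\infty$;*

*(b) diameter $n/4$ and $\Gamma\ge(1-o(1))/(4e\ln n)$, for any $3\le n\le N$, as $n\to\infty$.*

Thus Theorem 1(a) is sharp up to a constant factor, and so is Theorem 1(c) in the range $(\ln m)^2\le D\le N/4$. In log-odds coordinates, the first class is the positive part of an $\ell_q$ ball with $q$ slightly above $1$. The second is a cube from which an $\ell_q$ ball with $q$ slightly below $1$ has been removed at a corner.

## 4 Application to Neural Network Policies

Zeng et al. [2023] raise the possibility of relaxing or removing their over-parameterization assumption. The next condition holds for every softmax network with a free output bias, as one sees by sending one bias to infinity.

**Assumption 2.** For each pair $(s,a)$, $\sup_\theta\pi_\theta(a\mid s)=1$.

**Theorem 4.** *Let $\Pi$ be generated by a parameterization satisfying Assumption 2.*

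*(a) If $\Pi$ is universally connected, it contains every deterministic policy.*

*(b) Suppose some assignment of actions to a proper subset of $\mathcal S$ is played by no member of $\Pi$. Then for every $\epsilon\in(0,1)$ there are an MDP with rewards in $[0,1]$ and two parameters of value above $1-\epsilon$, such that every path between them contains a parameter of value below $\epsilon$.*

*(c) The equality $\sup_\theta\min_{r\in\mathcal C}J_r(\pi_\theta)=\min_{r\in\mathcal C}\sup_\theta J_r(\pi_\theta)$ holds for all kernels and all nonempty compact convex $\mathcal C$ if and only if $\Pi=\Delta_{\mathcal A}^{\mathcal S}$.*

**Corollary 1.** *Consider a feedforward network with $p$ parameters, $L$ layers, a fixed continuous piecewise linear activation, a softmax output with free bias, and arbitrary state features. Connected superlevel sets in every MDP require $pL\log p=\Omega(N)$. The minimax equality in Theorem 4(c) requires $p\ge N(|\mathcal A|-1)$.*

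The last number is the dimension of the tabular class. No choice of features or depth lowers it.

## 5 Conclusions & Future Work

A policy class whose superlevel sets are connected in every MDP is almost a product over states, and we have determined the order of the deviation in two regimes. We do not know the best constants, or whether the threshold $O(\log\log N)$ in Theorem 1(b) can be lowered. Our test MDPs may mix slowly, so the rates under a bound on the mixing time, or at a fixed discount factor, remain open. The results do not restrict classes designed for a particular family of MDPs.

## References

T. Banchoff. The two-piece property and tight $n$-manifolds-with-boundary in $E^n$. *Trans. Amer. Math. Soc.*, 1971.

P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

M. Beiglböck and N. Juillet. On a problem of optimal transport under marginal martingale constraints. *Ann. Probab.*, 2016.

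J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. *Operations Research*, 2024. arXiv:1906.01786.

J. Grand-Clément, N. Si, and S. Wang. Dynamic programming-compatible uncertainty sets in robust Markov decision processes. arXiv:2411.08435, 2024.

J. Müller and G. Montúfar. The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. *ICLR*, 2022.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Q. Nguyen. On connected sublevel sets in deep learning. *ICML*, 2019.

Q. Nguyen. A note on connectivity of sublevel sets in deep learning. arXiv:2101.08576, 2021.

G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 1975.

B. Scherrer and M. Geist. Local policy search in a convex space and conservative policy iteration as boosted policy search. *ECML PKDD*, 2014.

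U. Sherman, T. Koren, and Y. Mansour. Convergence of policy mirror descent beyond compatible function approximation. arXiv:2502.11033, 2025.

M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.

V. Thoma, Z. Shen, and N. He. On the connectedness of sublevel sets in invex optimization. arXiv:2604.12045, 2026.

S. Zeng, T. T. Doan, and J. Romberg. Connected superlevel set in (deep) reinforcement learning and its application to minimax theorems. *NeurIPS*, 2023.

## A Proof of Theorems

### A.1 Proof of Theorem 1

A *log-ratio on* $B\subseteq\mathcal S$ is a function of the form

$$x(\pi)=c+\sum_{s\in B}\ln\frac{\langle b_s,\pi_s\rangle}{\langle f_s,\pi_s\rangle},\qquad c\in\mathbb R,\quad b_s,f_s\in(0,\infty)^{\mathcal A}.$$

Log-ratios are closed under negation and under sums over disjoint sets. The following lemmas are proved in Appendix C. In the first two, $\Pi$ is universally connected.

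**Lemma 1.** *Let $x_{i,j}$ be log-ratios on pairwise disjoint sets. Let $\Psi$ be a real linear combination of the constant $1$ and the functions $\exp(-x_{i,1}-\dots-x_{i,j})$. Then $\{\pi\in\Pi:\Psi(\pi)\ge0\}$ is connected.*

For $t\in(0,1)$ let $\phi_t(a,b)=-\ln\big((1-t)e^{-a}+te^{-b}\big)$. This function is concave and increasing, and

$$\phi_t(a,b)\le\min\Big\{(1-t)a+tb,\ \ a+\ln\tfrac1{1-t},\ \ b+\ln\tfrac1t\Big\}.\tag{1}$$

**Lemma 2.** *Let $x,x'$ be log-ratios on disjoint sets, let $\pi^0,\pi^1\in\Pi$, and let $t\in(0,1)$. Some $\pi\in\Pi$ satisfies both $x(\pi)\le\phi_t(x(\pi^0),x(\pi^1))$ and $x'(\pi)\le\phi_t(x'(\pi^0),x'(\pi^1))$.*

**Lemma 3.** *Let $\psi(x)=2\ln\cosh(x/2)$ and fix $C>0$. If $x_0,\dots,x_n\in[0,2]$ satisfy $x_{j+1}\ge x_j+\psi(x_j)-Cn^{-3}$, then $x_0\le(4+o(1))/n$ as $n\to\infty$.*

Fix $u\in(0,1)^{\mathcal S\times\mathcal A}$ and write $\operatorname{logit}x=\ln\frac x{1-x}$. Define

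$$y_s(\pi)=\max_{\pi'\in\Pi}\operatorname{logit}\langle u_s,\pi'_s\rangle-\operatorname{logit}\langle u_s,\pi_s\rangle,\qquad y_B=\sum_{s\in B}y_s,\qquad H(B)=\min_\Pi y_B.$$

Each $y_B$ is a log-ratio on $B$ and is nonnegative on $\Pi$, and $H(\{s\})=0$. The logit has slope at least $4$, so $\Gamma(\Pi)\le\frac14\sup_uH(\mathcal S)$. It therefore suffices to bound $H(\mathcal S)$.

For disjoint $B,B'$ we have

$$H(B)+H(B')\le H(B\cup B')\le H(B)+H(B')+\ln4.\tag{2}$$

The upper bound is Lemma 2 with $t=1/2$, applied to the two minimizers. If $U$ is a uniformly random $k$-subset of a set $R$, evaluating $y_U$ at a minimizer of $y_R$ gives

$$\mathbb E H(U)\le kH(R)/|R|.\tag{3}$$

The next result, proved in Appendix B, is the switch argument.

**Proposition 2.** *If two policies in $\Pi$ satisfy $d_T(\pi,\pi')\ge\Delta\ge\ln(136m)$, then $H(\mathcal S\setminus T)\le272\,m\Delta e^{-\Delta}$.*

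**Part (a).** Let $h=H(\mathcal S)/N$, and let $g(k)=kh-\mathbb EH(U)$ for a uniformly random $k$-subset $U$ of $\mathcal S$. Then $g(1)=h$, and $g(k)\ge0$ by (3). Applying (2) to $U$ and its complement, and (3) to the complement, gives $g(k)\le\ln4$.

For each $U$, Lemma 2 with $t=1/N$ provides $\pi^U\in\Pi$ with

$$y_U(\pi^U)\le H(U)+\ln\tfrac N{N-1},\qquad y_{\mathcal S\setminus U}(\pi^U)\le H(\mathcal S\setminus U)+\ln N.$$

Let $k\le N/2$, let $(U,U')$ be a uniformly random pair of disjoint $k$-sets, and put $\epsilon=2k\ln N/N$. Given $U$, the set $U'$ is uniform in its complement. Hence, by (3),

$$\mathbb E\,y_U(\pi^U)\le kh-g(k)+\epsilon,\qquad\mathbb E\,y_{U'}(\pi^U)\le kh+\epsilon.$$

Apply Lemma 2 to $y_U,y_{U'}$ and $\pi^U,\pi^{U'}$ with $t=1/2$. Symmetry and Jensen's inequality give

$$\mathbb EH(U\cup U')\le2\phi_{1/2}\big(kh-g(k)+\epsilon,\ kh+\epsilon\big)=2kh+2\epsilon-g(k)-\psi(g(k)).$$

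That is, $g(2k)\ge g(k)+\psi(g(k))-2\epsilon$.

Take $n=\lfloor\log_2(N/\ln^4N)\rfloor$ and $x_j=g(2^j)$. For $j<n$ the error is at most $2/\ln^3N=O(n^{-3})$. Lemma 3 yields $h\le(4+o(1))/\log_2N$, which proves (a).

**Part (b).** Take two policies at distance $D$. Each state contributes at most $1$ to this distance, so $\mathcal S$ splits into two sets that each contribute at least $\Delta=(D-1)/2$. Here $\Delta\ge\ln(136m)$ and $2\Delta/3\ge\ln m+17/3$. Proposition 2, inequality (2), and $\Delta e^{-\Delta/3}\le3/e$ give

$$H(\mathcal S)\le\ln4+544\,m\Delta e^{-\Delta}\le\ln4+544\cdot\tfrac3e\cdot e^{-17/3}<3.5.$$

**Part (c).** Let $M$ be large, and put $n=\lfloor\log_2(M/\ln^2M)\rfloor$ and $\epsilon=n^{-3}$. As in part (b), split $\mathcal S$ into $2^n$ blocks that each contribute at least

$$\Delta=2^{-n}D-1\ge\ln m\,\ln^2M-1.$$

Since $m\ge2$ and $\ln M\ge n\ln2$, Proposition 2 gives $H(\mathcal S\setminus U)\le e^{-\Delta/2}\le e^{-n^2/7}$ for every block $U$.

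Merge the blocks in pairs along a complete binary tree, with the blocks at level $0$ and $\mathcal S$ at level $n$. Define

$$\delta_j=(4/\epsilon)^je^{-n^2/7},\qquad g_0=\max_\Pi y_{\mathcal S},\qquad g_{j+1}=-2\ln\frac{1+e^{-g_j}-\epsilon}2.$$

For large $n$, we have $\delta_j\le\epsilon/2$ for all $j\le n$. We may assume $H(\mathcal S)>\epsilon$. We claim that every set $U$ at level $j$ has a policy $\pi^U\in\Pi$ with

$$y_U(\pi^U)\le g_j,\qquad y_{\mathcal S\setminus U}(\pi^U)\le\delta_j.$$

This holds at level $0$. Let $U,U'$ be siblings at level $j$. Put $T=\mathcal S\setminus(U\cup U')$ and $\Lambda=\epsilon/(2\delta_j)\ge1$. By Lemma 1, the set

$$E=\big\{\pi\in\Pi:\ e^{-y_U}+e^{-y_{U'}}-\Lambda(e^{y_T}-1)\ge1+e^{-g_j}-\epsilon\big\}$$

is connected. At $\pi^U$ the left side is at least $e^{-g_j}+1-y_{U'}-2\Lambda y_T\ge e^{-g_j}+1-2\Lambda\delta_j$. Hence $\pi^U\in E$, and likewise $\pi^{U'}\in E$.

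We have $y_U\ge y_{U'}$ at $\pi^U$, since otherwise $H(\mathcal S)\le2\delta_j\le\epsilon$. The reverse inequality holds at $\pi^{U'}$. So some point of $E$ has $y_U=y_{U'}$. At that point the inequality defining $E$ gives $y_{U\cup U'}\le g_{j+1}$ and $y_T\le2/\Lambda=\delta_{j+1}$. This proves the claim, and so $H(\mathcal S)\le g_n$.

Finally, $g_1,\dots,g_n\in[0,2]$ and $g_{j+1}\le g_j-\psi(g_j)+4\epsilon$. Since $\psi$ is increasing and $1$-Lipschitz on $[0,\infty)$, this implies $g_j\ge g_{j+1}+\psi(g_{j+1})-8\epsilon$. Lemma 3, applied to $g_n,\dots,g_1$, gives $g_n\le(4+o(1))/n$. ∎

### A.2 Proof of Theorem 2

We use the path of Zeng et al. [2023, proof of Theorem 1]. For $\alpha\in(0,1)$,

$$(1-\alpha)\widehat\mu_\pi+\alpha\widehat\mu_{\pi'}=\widehat\mu_{\pi^w},\qquad\text{where }w_s=\frac{\alpha}{1-\alpha}\,\frac{\mu_{\pi'}(s)}{\mu_\pi(s)}.\tag{4}$$

The following lemma determines the weights that arise as the kernel varies.

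**Lemma 4.** *Fix $\pi,\pi'$. For every kernel and every $c>0$, the vector $c\,\mu_{\pi'}/\mu_\pi$ is admissible. Every admissible vector is a limit of such vectors.*

The map $\pi\mapsto\widehat\mu_\pi$ is a homeomorphism onto its image, and $\Pi$ is closed. Hence (4) and Lemma 4 show that (c) and (d) are equivalent. Condition (c) implies (a) by following the segment in (4). It implies (b) by the minimax theorem for bilinear functions on compact convex sets [Sion, 1958].

Assume (a). Along the path of Definition 2, $\widehat\mu$ stays on the segment $[\widehat\mu_\pi,\widehat\mu_{\pi'}]$, because some reward would strictly separate any other point from it. By continuity it covers the segment, which gives (c).

Assume (b), and let $\nu$ be a convex combination of points $\widehat\mu_\pi$ with $\pi\in\Pi$. Take $\mathcal C=\{r-\langle r,\nu\rangle\mathbf 1:\|r\|_\infty\le1\}$. The right side of (b) is nonnegative, and the left side equals $-\min_{\pi\in\Pi}\|\widehat\mu_\pi-\nu\|_1$. Hence $\nu=\widehat\mu_\pi$ for some $\pi\in\Pi$, which gives (c). ∎

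### A.3 Proof of Theorem 3

Identify $y\in[0,\infty)^{\mathcal S}$ with the policy that plays $a_1$ with probability $\frac12-\frac12\tanh(y_s/2)$ at state $s$, and plays $a_2$ otherwise. Then $y_s=\ln\widehat\mu(s,a_2)-\ln\widehat\mu(s,a_1)$.

Fix a kernel and two distinct such policies, and let $y(\alpha)$ be the path (4) between them. Each coordinate is either constant or, for $0<\alpha<1$, strictly between its endpoint values. We omit from all sums the coordinates that vanish identically. The remaining ones are positive for $0<\alpha<1$.

**A curvature bound.** Fix $\alpha\in(0,1)$. Let $v=\dot y$ and $\omega_{s,i}=\frac d{d\alpha}\ln\widehat\mu(s,a_i)$. Since $\widehat\mu$ is affine in $\alpha$,

$$v_s=\omega_{s,2}-\omega_{s,1},\qquad\ddot y_s=-v_s(\omega_{s,1}+\omega_{s,2}).$$

The ratio of $\widehat\mu(s,a_i)$ at time $1$ to its value at time $\alpha$ is $1+(1-\alpha)\omega_{s,i}$. By Lemma 4, the intervals with endpoints $\omega_{s,1},\omega_{s,2}$ therefore have an interval as their union. Its length is at most $\|v\|_1$. If $c$ is its midpoint, then

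$$|\ddot y_s+2cv_s|\le|v_s|\,\|v\|_1.$$

Moreover $v\ne0$. Otherwise all $\omega_{s,i}$ would be equal, hence zero by normalization, and the endpoints would coincide.

Let $q\in(0,2)$, $F=\frac1q\sum_sy_s^q$ and $Q=\sum_sy_s^{q-2}v_s^2>0$. Suppose $\dot F=\sum_sy_s^{q-1}v_s=0$. Then two applications of Cauchy–Schwarz give

$$|\ddot F-(q-1)Q|\le\|v\|_1\sum_sy_s^{q-1}|v_s|\le Q\Big(\sum_sy_s^{2-q}\sum_sy_s^q\Big)^{1/2}.\tag{5}$$

**Part (a).** Let $q=1+1/\ln N$ and $\Pi=\{y\ge0:\|y\|_q\le R\}$, where $R=1/(e\ln N)$. By Hölder's inequality, the square root in (5) is at most $N^{1-1/q}\|y\|_q=e^{1/q}\|y\|_q$. So $F$ has no interior maximum at which $\|y\|_q<R_0:=e^{-1/q}/\ln N$. Note that $R<R_0$.

Suppose a path with endpoints in $\Pi$ leaves $\Pi$. Scale both endpoints toward $0$. The maximum of $\|y\|_q$ along the path changes continuously and ends at $0$, so at some stage it lies in $(R,R_0)$. It is then attained in the interior, a contradiction. Thus $\Pi$ satisfies Theorem 2(c).

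On $\Pi$, each coordinate can equal $R$, while $\|y\|_1\le eR$. Taking $u_s$ to be the indicator of $a_2$ gives

$$\Gamma\ge\frac N2\tanh\frac R2-\frac{eR}4=(1-o(1))\frac N{4e\ln N}.$$

**Part (b).** Let $q=1-1/\ln n$ and

$$\Pi=\big\{y\in[0,\ln3]^n\times\{0\}^{N-n}:\ \|y\|_q\ge1-q\big\}.$$

Paths between points of the cube stay in the cube. Since $2-q>q$, the square root in (5) is at most $\|y\|_q$. So $F$ has no interior minimum at which $\|y\|_q<1-q$, and $\Pi$ satisfies Theorem 2(c).

Each of the first $n$ states contributes at most $1/4$ to the diameter. The class contains two opposite vertices of the cube, so its diameter is $n/4$. On $\Pi$, each coordinate can equal $0$, while $\|y\|_1\ge n^{1-1/q}\|y\|_q\ge e^{-1/q}/\ln n$. Take $u_s$ to be the indicator of $a_1$. Subadditivity of $\tanh$ gives

$$\Gamma\ge\frac12\tanh\frac{e^{-1/q}}{2\ln n}=\frac{1-o(1)}{4e\ln n}.\qquad∎$$

### A.4 Proof of Theorem 4 and Corollary 1

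**Part (a).** Fix $\sigma:\mathcal S\to\mathcal A$ and a small $\epsilon>0$. Let $u_s$ equal $1-\epsilon$ at $\sigma(s)$ and $\epsilon$ elsewhere. By (2), $H(\mathcal S)\le N\ln4$. By Assumption 2, some $\pi\in\Pi$ then satisfies

$$\operatorname{logit}\langle u_s,\pi_s\rangle\ge\operatorname{logit}(1-\epsilon)-N\ln4\qquad\text{for all }s.$$

These policies converge to $\sigma$ as $\epsilon\to0$.

**Part (b).** Let $\sigma:U\to\mathcal A$ be an assignment that is not played, with $U\subsetneq\mathcal S$ minimal. Assumption 2 gives $|U|\ge2$. Split $U$ into nonempty sets $B_1,B_2$, and let $e_i(\pi)$ be the average of $1-\pi(\sigma(s)\mid s)$ over $s\in B_i$. By minimality, each $e_i$ vanishes somewhere on $\Pi$. By compactness, $e_1+e_2\ge2\eta$ on $\Pi$ for some $\eta\in(0,1]$.

Put $B_0=\mathcal S\setminus U$ and $\kappa=\epsilon\eta/4$. Every transition selects one of $B_0,B_1,B_2$ and then a uniform state in it.

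- From $s\in B_i$ with $i\in\{1,2\}$, action $\sigma(s)$ selects $B_i$ and every other action selects $B_0$.
- From $B_0$, each of $B_1,B_2$ is selected with probability $\kappa$, and $B_0$ is selected otherwise.

The reward is $1$ on $U$ and $0$ on $B_0$. At most one $e_i$ vanishes at any point of $\Pi$, so the stationary distribution is unique. Its masses on $B_0,B_1,B_2$ are in the ratio $1:\kappa/e_1:\kappa/e_2$, with all the mass on $B_i$ if $e_i=0$.

Choose $\theta_i$ with $e_i(\pi_{\theta_i})<\epsilon\kappa$. Both parameters have value above $1-\epsilon$, and $e_1-e_2$ has opposite signs at them. Every path between them meets $e_1=e_2\ge\eta$, where the value is at most $2\kappa/\eta=\epsilon/2$.

Finally, mix the kernel with a small multiple of the uniform kernel to obtain Assumption 1. By compactness and uniqueness of the stationary distributions, the values on $\Pi$ change uniformly little.

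**Part (c).** By continuity, the equality is condition (b) of Theorem 2. It makes $\Pi$ convex and universally connected, so $\Pi=\Delta_{\mathcal A}^{\mathcal S}$ by part (a). Conversely, $\Delta_{\mathcal A}^{\mathcal S}$ satisfies condition (d) of Theorem 2.

**Corollary 1.** By Proposition 1 and part (a), the sign of the difference of two logits shatters the $N$ feature vectors. Piecewise linear networks with at most $p$ parameters and $L$ layers have VC dimension $O(pL\log p)$ [Bartlett et al., 2019], which gives the first claim. Under the minimax equality, the map from $\theta$ to the $N(|\mathcal A|-1)$ logit differences has dense image, by part (c). This map is semialgebraic, so the closure of its image has dimension at most $p$. ∎

## B Proof of Propositions

### B.1 Proof of Proposition 1

In case (a), the $\lambda$-superlevel set in $\Pi$ is the intersection, over $\epsilon>0$, of the closures of $\{\pi_\theta:J_r(\pi_\theta)\ge\lambda-\epsilon\}$. A nested intersection of compact connected sets is connected.

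In case (b), suppose the $\lambda$-superlevel set is disconnected. It is then covered by disjoint open subsets $O_1,O_2$ of $\Pi$ and meets both. Outside them, $J_r\le\lambda-3\epsilon$ for some $\epsilon>0$.

Almost every linear function has a unique maximizer on a given compact set, because the support function is differentiable almost everywhere. So we can choose $r'$ with $\|r'-r\|_\infty\le\epsilon$ such that $J_{r'}$ has a unique maximizer on $\Pi$. The set $\{J_{r'}\ge\lambda-\epsilon\}$ has a nonempty compact part in each $O_i$. Each part contains a local maximizer, and one of the two is not global. ∎

### B.2 Proof of Proposition 2

Put $t=e^{-\Delta}$ and $R=\mathcal S\setminus T$. Pad $R$ to exactly $2^m$ elements with dummies whose functions $y_s$ are identically zero. This does not affect $H$, Lemmas 1 and 2, or inequalities (2) and (3).

**Step 1: the switch.** For $s\in T$, choose $v_s\in(0,1)^{\mathcal A}$ close to the indicator of $\{a:\pi(a\mid s)>\pi'(a\mid s)\}$. The logit has slope greater than $4$ except at one point. So, for $v_s$ close enough, $\sum_{s\in T}\operatorname{logit}\langle v_s,\cdot\rangle$ differs by at least $4\Delta$ between $\pi$ and $\pi'$.

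After adding a constant, we obtain a log-ratio $z$ on $T$ with $\max_\Pi z=-\min_\Pi z=\beta\ge2\Delta$. The log-ratios $z^\pm=\beta\mp z$ have minimum $0$ on $\Pi$. Lemma 2 gives $\pi^\pm\in\Pi$ with

$$y_R(\pi^\pm)\le H(R)+\ln2,\qquad z^\pm(\pi^\pm)\le\ln2.$$

**Step 2: moving the switch.** For $U\subseteq R$, let $x_U=y_U-H(U)\ge0$ and $V=R\setminus U$. By (2), at $\pi^\pm$ we have

$$y_V+z^\pm\le H(R)-H(U)+\ln4\le H(V)+\ln16.$$

Apply Lemma 2 to the log-ratios $x_U$ and $y_V+z^\pm$, with $\pi^0$ a minimizer of $y_U$, with $\pi^1=\pi^\pm$, and with weight $16t$. By (1), the resulting policy $\pi_U^\pm$ satisfies $y_V+z^\pm\le H(V)+\Delta$. Since $y_V\ge H(V)$ and $z^\pm\ge0$, we obtain

$$x_U(\pi_U^\pm)\le16t\,x_U(\pi^\pm),\qquad y_V(\pi_U^\pm)\le H(V)+\Delta,\qquad\pm z(\pi_U^\pm)\ge\Delta.\tag{6}$$

**Step 3: splicing across the switch.** For disjoint $U,U'\subseteq R$, define

$$\Phi=\frac{e^z(1-e^{-x_U})+(1-e^{-x_{U'}})}{e^z+1},\qquad\eta=(x_U+tx_{U'})(\pi_U^+)+(tx_U+x_{U'})(\pi_{U'}^-).$$

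Clear the denominator and apply Lemma 1 with $x_{1,1}=-z$, $x_{1,2}=x_U$ and $x_{2,1}=x_{U'}$. This shows that $\{\pi\in\Pi:\Phi\le\eta\}$ is connected. By (6) it contains $\pi_U^+$ and $\pi_{U'}^-$, so it contains a point with $z=0$. At that point,

$$e^{-x_U-x_{U'}}\ge e^{-x_U}+e^{-x_{U'}}-1\ge1-2\eta.$$

If $2\eta\le3/4$, then $-\ln(1-2\eta)\le4\eta$. Otherwise $4\eta>\ln4$ and (2) applies. In both cases,

$$H(U\cup U')-H(U)-H(U')\le4\eta.\tag{7}$$

**Step 4: doubling.** Let $h=2^{-m}(H(R)+2\Delta)$, and let $g(k)=kh-\mathbb EH(U)$ for a uniformly random $k$-subset $U$ of $R$. Then $g(1)=h$ and $g(2^m)=2\Delta$.

Let $k\le2^{m-1}$, and let $(U,U')$ be a uniformly random pair of disjoint $k$-subsets. Step 1 gives $\mathbb E\,x_U(\pi^\pm)\le g(k)$. By (6) and (3),

$$\mathbb E\,y_{U'}(\pi_U^\pm)\le\frac k{2^m-k}\big(\mathbb EH(V)+\Delta\big)\le kh,$$

so $\mathbb E\,x_{U'}(\pi_U^\pm)\le g(k)$. Together with (6), these bounds give $\mathbb E\eta\le34t\,g(k)$.

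The expectation of the left side of (7) is $2g(k)-g(2k)$. Hence $g(2k)\ge2(1-68t)g(k)$. After $m$ doublings,

$$2\Delta\ge(1-68t)^m\big(H(R)+2\Delta\big).$$

Since $68mt\le1/2$, we have $(1-68t)^{-m}\le1+136mt$. Therefore $H(R)\le272\,m\Delta t$. ∎

## C Proof of Supporting Lemmas

### C.1 Proof of Lemma 1

Absorb the additive constants of the log-ratios into the coefficients of $\Psi$. For each $i$, list the states of $x_{i,1},x_{i,2},\dots$ consecutively in a row. Append the unused states to the first row, with $f_s=b_s=\mathbf 1$, and discard empty rows.

Fix a small $\kappa>0$. Under action $a$, state $s$ moves forward with probability $\kappa f_s(a)$, moves backward with probability $\kappa b_s(a)$, and otherwise stays. A forward move from the end of a row stays in place. A backward move from the start of a row goes to the start of a uniformly chosen row. This kernel satisfies Assumption 1.

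For any policy, balance of the stationary flow into and out of each row shows that $\ell(\pi)=\mu_\pi(s)\langle b_s,\pi_s\rangle>0$ is the same at the first state $s$ of every row. Balance across the links within a row then gives

$$\mu_\pi(s)\langle f_s,\pi_s\rangle=\ell(\pi)\prod_{s'\le s}\frac{\langle f_{s'},\pi_{s'}\rangle}{\langle b_{s'},\pi_{s'}\rangle},$$

where the product runs along the row of $s$. Both $\ell(\pi)$ and the left side are linear in $\widehat\mu_\pi$. Hence $\ell\Psi=J_r$ for some reward $r$, and $\{\Psi\ge0\}=\{J_r\ge0\}$. ∎

### C.2 Proof of Lemma 2

Let $G=e^{-x}$ and $G'=e^{-x'}$. If one of $\pi^0,\pi^1$ has both $G$ and $G'$ at least as large as the other, take that policy.

Otherwise there are $a,b>0$ such that $aG+bG'=1$ at both policies. By Lemma 1, $\{\pi\in\Pi:aG+bG'\ge1\}$ is connected. It therefore contains a point with $G=(1-t)G(\pi^0)+tG(\pi^1)$. At that point $G'\ge(1-t)G'(\pi^0)+tG'(\pi^1)$. ∎

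### C.3 Proof of Lemma 3

We may assume $x_0\ge1/n$. The function $\psi$ is increasing on $[0,\infty)$, and $\psi(x)=x^2/4+O(x^4)$. By induction, for large $n$ the sequence increases and $x_{j+1}\ge x_j+(1-O(1/n))\psi(x_j)$.

Fix a small $\eta>0$. Since the sequence is bounded by $2$, only $O_\eta(1)$ of its terms exceed $\eta$. For every other index $j<n$,

$$1/x_j-1/x_{j+1}\ge1/4-O(\eta)-O(1/n).$$

Summing gives $1/x_0\ge(1/4-O(\eta))\,n-O_\eta(1)$. Since $\eta$ is arbitrary, the claim follows. ∎

### C.4 Proof of Lemma 4

Let $w=c\,\mu_{\pi'}/\mu_\pi$. Suppose some $\tau>0$ lies in no $I_s$ and has intervals on both sides of it. Let $B$ be the set of states whose interval lies above $\tau$, and let $\nu=c\widehat\mu_{\pi'}-\tau\widehat\mu_\pi$. Outside $B$ we have $\nu\le0$. On $B$ we have $\nu\ge0$, strictly at every action that $\pi$ uses. Stationarity gives

$$\sum_{s\in B,\,a}\nu(s,a)\mathcal P(\mathcal S\setminus B\mid s,a)=\sum_{s\notin B,\,a}\nu(s,a)\mathcal P(B\mid s,a).$$

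The left side is positive by irreducibility under $\pi$, and the right side is not. This contradiction shows that $w$ is admissible.

Conversely, let $w$ be admissible. The intervals are closed in $(0,\infty)$, so the graph that joins $s\ne s'$ when $I_s\cap I_{s'}\ne\emptyset$ is connected. For each edge, choose $\tau_{ss'}=\tau_{s's}$ in the intersection. Since $\tau_{ss'}\in I_s$, the point $(1,\tau_{ss'})$ lies in the cone generated by the vectors $(\pi(a\mid s),\,w_s\pi'(a\mid s))$. So there is $v_{ss'}\in[0,\infty)^{\mathcal A}$ with

$$\langle v_{ss'},\pi_s\rangle=1,\qquad w_s\langle v_{ss'},\pi'_s\rangle=\tau_{ss'}.$$

For a small $\kappa>0$, set $\mathcal P(s'\mid s,a)=\kappa v_{ss'}(a)$ along edges, and put the remaining probability on $s$. The transition probability from $s$ to a neighbor $s'$ is $\kappa$ under $\pi$ and $\kappa\tau_{ss'}/w_s$ under $\pi'$. Both chains are irreducible and reversible, with $\mu_\pi$ uniform and $\mu_{\pi'}$ proportional to $w$.

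Mixing $\mathcal P$ with the uniform kernel gives Assumption 1. Both stationary distributions converge to these as the mixing weight tends to zero, so $w$ is a limit of vectors $c\,\mu_{\pi'}/\mu_\pi$. ∎
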